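# How Many Unlabeled Datasets Does Efficient Multi-Class Classification Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-class classification from multiple unlabeled datasets (MCMU), a $k$-class classifier is trained from $m$ unlabeled sets and their class priors. The existing consistency theory assumes a prior matrix of full column rank, so $m\ge k$. For linearly separable classes this is statistically unnecessary: two sets suffice. We show that the obstacle is computational, and we determine how many sets efficient learning needs in the statistical query model, for classes that are one-versus-rest separable in $\mathbb R^d$. First, for **every** prior matrix with $m\le k/C$ rows, even 2% accuracy costs $d^{\Omega(k/m)}$, and explicit priors allow learning in time $d^{O(k/m)}$. Thus polynomial cost is attainable exactly when $m=\Omega(k)$. Second, for isotropic random priors, polynomial cost is attainable exactly when $m\ge k-O(\log k)$. The second lower bound also holds for the random prior matrices used in MCMU experiments.

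## 1 Introduction

A basic goal of weakly supervised learning is to find the least supervision from which a classifier can be trained. For two classes, Lu et al. (2019) showed that two unlabeled sets with different known priors are enough. For $k$ classes, Tang et al. (2022) gave an unbiased risk estimator, and Wei et al. (2024) gave the classifier-consistent and risk-consistent methods CCM and RCM. Wei et al. name the ability to work with very few sets as an advantage of MCMU. However, both multi-class studies assume at least $k$ sets.

Sample complexity does not explain this assumption, since two sets of polynomial size determine a separable linear classifier for any $k$ (Section 2.4). One might therefore expect, as in compressed sensing, that a few well-chosen or random mixtures can replace $k$ labeled classes. We prove that no choice of mixtures does so efficiently, and that random mixtures are almost as demanding as full rank.

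Table 1: Comparison with previous studies. The two label-noise studies are stated in terms of their noise matrices.

| Study | Matrices covered | Computational lower bound | Determines the number of sets needed |
|---|---|---|---|
| Tang et al. (2022); Wei et al. (2024) | full column rank | × | × |
| Diakonikolas et al. (2025a) | one class is a convex combination of others | superpolynomial | × |
| Diakonikolas et al. (2025b) | a constructed matrix | $d^{\Omega(k)}$ | × |
| Theorem 4.1 | **all** | $d^{\Omega(k/m)}$ | ✓, $\Theta(k)$ |
| Theorem 4.2 | isotropic random | superpolynomial if $k-m=\omega(\log k)$ | ✓, $k-\Theta(\log k)$ |

Our contributions are the following.

- We prove a lower bound $d^{\Omega(k/m)}$ with no assumption on the prior matrix or on the form of the output classifier.
- We match it with explicit priors. This gives the optimal trade-off $d^{\Theta(k/m)}$ between supervision and computation.
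- We show that isotropic random priors can save $\Theta(\log k)$ sets at polynomial cost, and no more.

## 2 Related Studies on Relevant Problem Settings

Throughout, $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

### 2.1 Multi-Class Linear Classification

An *instance* consists of class-conditional distributions $P_1,\dots,P_k$ on the unit ball of $\mathbb R^d$. It is **$\gamma$-separable** if there are $w_1,\dots,w_k$ in the unit ball such that
$$\langle w_y,x\rangle\ge\gamma\quad\text{and}\quad\langle w_j,x\rangle\le-\gamma\qquad\text{for all }x\in\operatorname{supp}P_y,\ j\ne y.$$
It is **weakly $\gamma$-separable** if only $\langle w_y-w_j,x\rangle\ge\gamma$ is required. These are the strong and weak notions of Beygelzimer et al. (2019). With labels, the perceptron learns both in polynomial time.

For a test prior $\pi$ with positive entries, the accuracy of a classifier $h$ is $\sum_j\pi_jP_j(h=j)$. Unless stated otherwise, $\pi$ is uniform.

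### 2.2 Learning from Statistical Queries

A statistical query (SQ) learner (Kearns, 1998) adaptively asks for expectations of $[-1,1]$-valued functions under the training distributions. It has **cost** $Q$ if it asks at most $Q$ queries and tolerates adversarial errors of $1/Q$ in the answers. It may be randomized and may output any classifier.

This covers gradient training of any model with CCM, RCM or an unbiased risk, provided that the gradients are bounded and training tolerates such errors. Conversely, each query can be answered with high probability from $\tilde O(Q^2)$ fresh samples. Our upper bounds are therefore also ordinary time and sample bounds.

### 2.3 Previous Studies on Computational Hardness

Viewing the set index as a noisy label (Lu et al., 2021) relates MCMU to random classification noise. Diakonikolas, Ma, Ren and Tzamos (2025a) proved superpolynomial SQ lower bounds for multi-class linear classification when one row of the noise matrix is a convex combination of the others. Diakonikolas, Iakovidis, Kane and Zarifis (2025b) proved a $d^{\Omega(k)}$ bound under Gaussian inputs for a constructed matrix. Both arguments choose the matrix. To bound the number of sets, one must instead defeat the best matrix.

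Like these works, we hide a distribution whose low-order statistics are uninformative (Blum et al., 1994; Diakonikolas et al., 2017). The new ingredient is two ways of building such distributions for a matrix that is given to us.

### 2.4 Multi-Class Classification from Multiple Unlabeled Datasets

The learner knows a row-stochastic matrix $\theta\in[0,1]^{m\times k}$ and has access to the mixtures
$$\bar P_i=\sum_{j=1}^k\theta_{ij}P_j,\qquad i\in[m].$$

Statistically, two sets suffice. Take $\theta_{1j}\propto1$ and $\theta_{2j}\propto j$. Then $\mathbb E[h(x)^2-2y\,h(x)]$ is a linear combination of expectations under $\bar P_1$ and $\bar P_2$. Up to an additive constant it equals $\mathbb E(h(x)-y)^2$, which bounds the error of $h$ and vanishes for the true classifier. Each decision region of a linear classifier is an intersection of $k-1$ halfspaces. By the VC bound, empirical minimization therefore needs only $\mathrm{poly}(k,d,1/\varepsilon)$ samples.

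## 3 Lower Bounds and a Learning Method

Both lower bounds use the following lemma. Let $G=\mathbb Z_3^N$, with uniform distribution $U$, and let $\mathcal T$ be a finite set of *tags*. For a signed measure $\nu$ on $\mathcal T\times G$, put
$$\operatorname{bias}(\nu)=\sum_{t\in\mathcal T}\max_{\chi\ne1}\Big|\sum_{\xi\in G}\nu(t,\xi)\chi(\xi)\Big|,$$
where $\chi$ ranges over the characters of $G$. This is a seminorm, bounded by the $\ell_1$ norm.

**Lemma 3.1.** *Let $\mu_1,\dots,\mu_k$ be distributions on $\mathcal T\times G$ satisfying the following.*

- *(H1) There are a translation-invariant space $V$ of real functions on $G$, with $|\mathcal T|\dim V\le d$, and functions $f_{t,j}\in V$ with $|f_{t,j}|\le d$. We have $f_{t,j}(\xi)\ge1$ whenever $\mu_j(t,\xi)>0$, and $f_{t,j}(\xi)\le-1$ whenever $\mu_l(t,\xi)>0$ for some $l\neq j$.*
- *(H2) $\operatorname{bias}(\sum_j\theta_{ij}\mu_j)\le\beta$ for all $i$.*

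*Then, on some $d^{-2}$-separable instance in $\mathbb R^d$, any given SQ learner of cost $Q$ has expected accuracy at most*
$$\sum_t\max_j\pi_j\mu_j(t,G)+Q^3\beta^2.$$

The proof is in Appendix A.

### 3.1 A Lower Bound for Every Prior Matrix via Colorful Carathéodory

We place each class on a single level set of a hidden statistic. Making $D$ moments of all $m$ mixtures uninformative imposes $mD$ linear conditions. The colorful Carathéodory theorem lets any group of slightly more than $mD$ classes meet these conditions, whatever their priors are.

**Theorem 3.2.** *Let $\theta$ and $\pi$ be arbitrary, let $16\le D\le k$ be an integer, and let $d\ge k^C$. Every SQ learner of cost $d^{D/50}$ has expected accuracy at most*
$$2/D+(m+1)D\max_j\pi_j$$
*on some $d^{-2}$-separable instance in $\mathbb R^d$.*

The proof is in Appendix B.1.

### 3.2 A Lower Bound Near Full Rank via Flexible Kernels

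Theorem 3.2 says nothing when $m$ is comparable to $k$. For that regime, call $\theta$ **$K$-flexible** if, for every $S\subseteq[k]$ with $|S|\le K$, there is $v^S\in\ker\theta$ with
$$v^S_j=-1\ \ (j\in S),\qquad |v^S_j|\le\tfrac12\ \ (j\notin S).$$
In words, the other classes can compensate for the absence of any $K$ classes.

**Theorem 3.3.** *Let $\theta$ be $K$-flexible with $K\ge C$, and let $d\ge k^K$. An SQ learner with expected accuracy above $2/k$ on all $d^{-2}$-separable instances in $\mathbb R^d$ has cost $d^{\Omega(\sqrt K/\log K)}$.*

The proof is in Appendix B.2.

### 3.3 Learning via Posterior Correction

Let $\mathcal R$ be the row space of $\theta$, and $\Delta_k$ the probability simplex. We say that $\theta$ has **order $(K,B)$**, where $K,B\ge1$, if:

1. its nonzero singular values are at least $1/B$;
2. $\mathcal R$ contains $\mathbf 1$ and a known vector $r\in[0,1]^k$ whose entries are pairwise at least $1/B$ apart;
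3. for every $g\in\Delta_k$ there is $u(g)\in\mathcal R$ with $\|u(g)\|_\infty\le B$ and $\langle u(g),g\rangle=0$, such that $u_j(g)\ge1$ for all but at most $K$ indices $j$.

The vector $u(g)$ can be found by at most $(k+1)^K$ linear programs. Algorithm 1 is a correction loop of the kind used in multicalibration (Hébert-Johnson et al., 2018). In it, $y$ is uniform on $[k]$ and $x\sim P_y$.

---

**Algorithm 1** Posterior Correction

**Input:** $\theta$ of order $(K,B)$, feature map $\phi$, threshold $\lambda$.

1. Set $g(x)\equiv\mathbf 1/k$ and $B'=\sqrt k(B+1)$.
2. For $e\in\{0,1\}$, set $u^e(x)=u(g(x))+e\,(r-\langle r,g(x)\rangle\mathbf 1)$ and $T^e(x)=\{j:u^e_j(x)<0\}$.
3. For each $e$ and $|T|\le K$, estimate $M_{e,T}=\mathbb E[\mathbb 1\{T^e(x)=T\}\,u_y^e(x)\phi(x)]$ to within $\lambda$ in norm.
4. If some estimate has norm at least $2\lambda$, let $v$ be its direction, update
$$g\leftarrow\operatorname{Proj}_{\Delta_k}\big(g+\lambda B'^{-2}\,\mathbb 1\{T^e=T\}\langle v,\phi\rangle u^e\big),$$
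and return to step 2.

**Output:** $h(x)=\arg\min_j|r_j-\langle r,g(x)\rangle|$.

---

**Lemma 3.4.** *Let $\theta$ have order $(K,B)$ and $m\le k$. With suitable $\phi$ and $\lambda$, Algorithm 1 reaches error $\varepsilon$ in time and SQ cost $(kd/\gamma)^{O(\Delta)}\mathrm{poly}(B/\varepsilon)$. Here $\Delta=K$ for $\gamma$-separable instances, and $\Delta=k^2\log k\log(2/\gamma)$ for weakly $\gamma$-separable instances.*

The proof is in Appendix C.

## 4 The Number of Unlabeled Sets

### 4.1 Optimally Designed Class Priors

**Theorem 4.1.** *Let $2\le m\le k$.*

*(a) If $m\le k/C$ and $d\ge k^C$, then for every $m\times k$ prior matrix, expected accuracy above $0.01$ on all $d^{-2}$-separable instances requires SQ cost $d^{\Omega(k/m)}$.*

*(b) For an explicit $m\times k$ prior matrix, $\gamma$-separable instances can be learned to error $\varepsilon$ in time and SQ cost $(kd/\gamma)^{O(k/m)}\mathrm{poly}(1/\varepsilon)$. For weakly $\gamma$-separable instances, the exponent is $O((k/m)^2\log k\log(2/\gamma))$.*

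The proof is in Appendix D.1. In the regime of (a), the cost for the best priors is therefore $d^{\Theta(k/m)}$. Cost polynomial in $k,d,1/\gamma$ is attainable if and only if $m=\Omega(k)$. For weakly separable classes, quasi-polynomial cost is attainable if and only if $m\ge k/\mathrm{polylog}\,k$.

### 4.2 Random Class Priors

We consider two ensembles.

- **Isotropic matrix.** The first row is $\mathbf 1/k$. The others are $(\mathbf 1+\xi_i)/k$, with $\xi_i$ independent and uniform on the unit sphere of $\mathbf 1^\perp$.
- **Uniform matrix.** The entries are independent and uniform on $[0,1]$, and each row is then normalized. This is the "Random matrix" of Wei et al. (2024).

**Theorem 4.2.** *Let $2\le m\le k$ and $\kappa=(k-m)/\log k$. The following hold with probability $1-o(1)$ over $\theta$ as $k\to\infty$.*

*(a) For both ensembles, if $\kappa\ge C$ and $d\ge k^{\sqrt\kappa}$, then expected accuracy above $2/k$ on all $d^{-2}$-separable instances requires SQ cost $d^{\Omega(\kappa^{1/5})}$.*

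*(b) For the isotropic ensemble, if $k-m\le k^{0.1}$, then $\gamma$-separable instances can be learned to error $\varepsilon$ in time and SQ cost $(kd/\gamma)^{O(1+\kappa)}\mathrm{poly}(1/\varepsilon)$.*

The proof is in Appendices D.2 and D.3. For isotropic priors, polynomial cost is therefore attainable if and only if $k-m=O(\log k)$.

**Comparison between designed and random priors.** With $k/100$ designed sets, learning takes polynomial time. With $0.99k$ random sets, no SQ learner of polynomial cost can guarantee more than twice the accuracy of guessing.

## 5 Conclusion

The full-rank assumption in MCMU has a computational justification. Two sets carry enough information, but efficient learning needs $\Theta(k)$ designed sets or $k-\Theta(\log k)$ isotropic random sets.

The lower bounds are for SQ learners and worst-case class-conditional distributions. Three questions remain open: the exact exponent for weakly separable classes, the exact power of $\kappa$ in Theorem 4.2, and whether Theorem 4.2(b) extends to the uniform ensemble.

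## References

- I. Bárány. A generalization of Carathéodory's theorem. *Discrete Mathematics*, 1982.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- A. Beygelzimer et al. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.
- A. Blum et al. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*, 2022.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025a.
- I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525, 2025b.
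- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. *ICML*, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- N. Lu, G. Niu, A. Menon, M. Sugiyama. On the minimal supervision for training any binary classifier from only unlabeled data. *ICLR*, 2019.
- N. Lu, S. Lei, G. Niu, I. Sato, M. Sugiyama. Binary classification from multiple unlabeled datasets via surrogate set classification. *ICML*, 2021.
- R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*, 2022.
- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *CPAM*, 2009.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *ECP*, 2013.
- K. Sarkaria. Tverberg's theorem via number fields. *Israel J. Math.*, 1992.
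- Y. Tang, N. Lu, T. Zhang, M. Sugiyama. Multi-class classification from multiple unlabeled datasets with partial risk regularization. *ACML*, 2022.
- Z. Wei, S. Shu, Y. Cao, H. Wei, B. An, L. Feng. Consistent multi-class classification from multiple unlabeled datasets. *ICLR*, 2024.

## A Proof of Lemma 3.1

**Embedding.** Let $\psi(\xi)$ be the vector of values at $\xi$ of an orthonormal basis of $V\subseteq L^2(U)$. The function $\|\psi(\xi)\|^2$ does not depend on the basis. It is therefore translation invariant and equals $\dim V$. Map $(t,\xi)$ to the unit vector $e_t\otimes\psi(\xi)/\sqrt{\dim V}$, padded with zeros to lie in $\mathbb R^d$.

For $\xi_0\in G$, consider the instance obtained by translating all $\mu_j$ by $\xi_0$ and then embedding. Write $f_{t,j}(\cdot-\xi_0)=\langle v_{t,j},\psi\rangle$, so that $\|v_{t,j}\|\le d$. The vectors $w_j=(v_{t,j})_t/(d\sqrt{|\mathcal T|})$ lie in the unit ball and separate this instance with margin at least $d^{-3/2}\ge d^{-2}$.

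**Queries.** Draw $\xi_0$ uniformly. The *reference answer* to a query is its true value averaged over $\xi_0$. By Parseval's identity within each tag and the triangle inequality over tags, the true value has standard deviation at most $\beta$.

Fix the learner's coins and run it on the reference answers. Its queries and its output $h_0$ do not depend on $\xi_0$. By Chebyshev's inequality, all these answers are valid except with probability $Q^3\beta^2$. The oracle gives them whenever they are valid. Finally, the average accuracy of $h_0$ is
$$\sum_t\sum_j\pi_j\mu_j(t,G)\,U(h_0(t,\cdot)=j)\le\sum_t\max_j\pi_j\mu_j(t,G).$$
Average over the coins and fix a suitable $\xi_0$. ∎

## B Proofs of the Lower Bounds

For $\xi\in\mathbb Z_3^n$, let $z(\xi)$ be the number of zero coordinates. If the character $\chi$ depends on exactly $\ell$ coordinates, then
$$\mathbb E_U[e^{i\omega z}\chi]=\Big(\frac{e^{i\omega}+2}3\Big)^{n-\ell}\Big(\frac{e^{i\omega}-1}3\Big)^\ell.$$
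Both bases have squared modulus at most $1-\frac59\sin^2\frac\omega2$. Hence, for every $\chi$,
$$|\mathbb E_U[e^{i\omega z}\chi]|\le\exp\big(-\tfrac n4\sin^2\tfrac\omega2\big).\tag{1}$$

Let $V_r$ be the span of the real functions of at most $r$ coordinates. It is translation invariant, contains the polynomials of degree $r$ in $z$, and has dimension $\sum_{\ell\le r}\binom n\ell2^\ell$.

### B.1 Proof of Theorem 3.2

We use the colorful Carathéodory theorem (Bárány, 1982): *if each of $L+1$ finite subsets of $\mathbb R^L$ has $0$ in its convex hull, then one can choose one point from each so that $0$ is in the convex hull of the chosen points.* Applying it to tensor products follows Sarkaria (1992).

Put $n=\lfloor d^{1/3}\rfloor$ and $\beta=n^{-D/8}$. For large $C$, we have $n\ge d^{0.32}$ and $n\ge k^3\ln n$.

**Step 1: single levels hide the high frequencies.** Let $U_a$ be uniform on $\{z=a\}$. By symmetry, its Fourier coefficient at a character on $\ell$ coordinates is a real number $\Lambda_\ell(a)$. Parseval's identity gives
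$$\binom n\ell2^\ell\Lambda_\ell(a)^2\le\frac1{U(z=a)}.$$
For $\ell>D$ we have $\binom n\ell2^\ell\ge\min\{\binom nD,2^{n/2}\}\ge n^{D/2}$. With $Z=\{a:U(z=a)\ge n^{-D/4}\}$, it follows that
$$|\Lambda_\ell(a)|\le\beta\qquad(a\in Z,\ \ell>D).\tag{2}$$

**Step 2: residue classes hide the low frequencies.** The sets $\Omega_j=\{a\in Z:a\equiv j\bmod k\}$ are disjoint. Expand the congruence in $k$-th roots of unity, apply (1), and discard the levels outside $Z$. For every $\chi$ this gives
$$\Big|\mathbb E_U[\mathbb 1\{z\in\Omega_j\}\chi]-\tfrac1k\mathbb 1\{\chi=1\}\Big|\le e^{-n/k^2}+(n+1)n^{-D/4}\le2n^{1-D/4}.$$
Thus $U(z\in\Omega_j)\ge1/(2k)$, and $b_{j\ell}=\mathbb E_U[\Lambda_\ell(z)\mid z\in\Omega_j]$ satisfies
$$|b_{j\ell}|\le4kn^{1-D/4}\le\beta\qquad(\ell\ge1).\tag{3}$$

**Step 3: one level for each class.** Put $\alpha_{ij}=\theta_{ij}/\pi_j$ and $L=(m+1)D$. To class $j$ associate the following points of $\mathbb R^L$:
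$$\Big(\big(\alpha_{ij}(\Lambda_\ell(a)-b_{j\ell})\big)_{i\in[m],\,\ell\in[D]},\ \ e_s-\tfrac1D\mathbf 1\Big),\qquad a\in\Omega_j,\ s\in[D].$$
Their convex hull contains $0$, by the definition of $b_{j\ell}$. So for any $L+1$ classes, Bárány's theorem gives levels $a_j\in\Omega_j$ and a probability vector $p$ on these classes such that
$$\sum_j\alpha_{ij}p_j\Lambda_\ell(a_j)=\sum_j\alpha_{ij}p_jb_{j\ell}\qquad(i\in[m],\ \ell\in[D]).\tag{4}$$
The last $D$ coordinates say that the classes choosing any given $s$ have total weight $1/D$. Hence $p_j\le1/D$.

**Step 4: exhausting the classes.** Start with residual masses $\rho=\pi$. While more than $L$ entries of $\rho$ are positive, open a new tag $t$ and apply Step 3 to $L+1$ of those classes, obtaining $(a_{tj},p_{tj})$. Subtract $\lambda_tp_t$ from $\rho$, with $\lambda_t$ as large as nonnegativity allows. Afterwards, give each remaining class a private tag $t_j$. Every tag exhausts a class, so $|\mathcal T|\le k$. Define distributions $\mu_j$ by
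$$\pi_j\mu_j=\sum_t\lambda_tp_{tj}\,\delta_t\otimes U_{a_{tj}}+\rho_j\,\delta_{t_j}\otimes U.$$

By (2)–(4), each nontrivial Fourier coefficient of $\sum_j\theta_{ij}\mu_j$ within a tag is at most $\beta$ times the mass of that tag. This proves (H2).

Within a tag, the levels $a_{tj}$ are distinct. Take $f_{t,j}=1-2(z-a_{tj})^2$ for the classes used in a shared tag, $f_{t_j,j}=1$, and $f_{t,j}=-1$ otherwise. These functions lie in $V_2$ and are bounded by $2n^2$. Since $k\dim V_2=k(2n^2+1)\le d$, (H1) holds.

Finally,
$$\sum_t\max_j\pi_j\mu_j(t,G)\le1/D+L\max_j\pi_j.$$
For $Q=d^{D/50}$ we have $Q^3\beta^2\le d^{-D/50}\le1/D$. Lemma 3.1 completes the proof. ∎

### B.2 Proof of Theorem 3.3

Each class receives its own block of coordinates, on which it has odd parity. Parity has low degree only inside a central window, so a class must be absent when its block leaves the window. The kernel of $\theta$ will hide these absences. Truncating a periodic pattern to a window is an idea of Diakonikolas & Kane (2022) and Nasser & Tiegel (2022).

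Since $\mathbf 1\notin\ker\theta$, we have $K<k$. Decreasing $K$ by a constant factor, assume $K=s^2$ for a large integer $s$. Put
$$R=\Big\lfloor\frac{\ln d}{40s\ln s}\Big\rfloor,\qquad n=KR,\qquad W=sR,\qquad\zeta=e^{-R},\qquad\eta=(n+1)e^{-2R}.$$
As $d\ge k^K$, we have $R\ge10\ln k$. Hence $\zeta\le k^{-10}$ and $\eta\le\zeta/10$.

**Step 1: a band-limited window.** Write $\operatorname{sinc}x=\sin x/x$. Let $\varphi$ be the distribution on $\mathbb Z$ proportional to $\operatorname{sinc}(\pi t/4R)^{2R}$. Its normalizing sum is at least $1$, so
$$\sum_{|t|\ge W}\varphi(t)\le\sum_{|t|\ge W}(2R/|t|)^{2R}\le8R(2/s)^{2R-1}\le e^{-2R}.$$
Let $A$ be the set of odd integers within $3W$ of $n/3$. With $a$ ranging over integers, define
$$F_0(z)=\sum_{|a-n/3|\le2W}\varphi(z-a),\qquad F(z)=F_0(z)-\sum_{\substack{a\in[0,n]\setminus A\\a\text{ odd}}}F_0(a)\operatorname{sinc}\frac{\pi(z-a)}2.$$
Here $0\le F_0\le1$, and each coefficient $F_0(a)$ in the second sum is at most $e^{-2R}$. On $\{0,\dots,n\}$ we therefore have:

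- $F=F_0\ge0$ on $A$, and $F=0$ at all other odd integers;
- $-\eta\le F\le1+\eta$;
- $|1-F(z)|\le\eta$ when $|z-n/3|\le W$.

Hoeffding's inequality gives $U(|z-n/3|>W)\le2e^{-2R}$. Hence $2\,\mathbb E_U|1-F|\le\zeta$.

Define nonnegative measures on $\mathbb Z_3^n$ by
$$E=2\cdot\mathbb 1\{z\text{ even}\}\,U,\qquad O=2\cdot\mathbb 1\{z\text{ odd}\}\,F\,U.$$
Both $\operatorname{sinc}(\pi t/4R)^{2R}$ and $\operatorname{sinc}(\pi t/2)$ are characteristic functions of distributions on $[-\pi/2,\pi/2]$. So $F$ is a combination of the functions $e^{i\omega z}$, $|\omega|\le\pi/2$, with total absolute weight at most $3n$.

Now $E-U=(-1)^zU$ and $O-FE=-2(-1)^zFU$. By (1), for every character $\chi$, including the trivial one,
$$|(E-U)(\chi)|\le e^{-n/4},\qquad|(O-FE)(\chi)|\le6ne^{-n/8}.\tag{5}$$

**Step 2: compensating for absent classes.** Let $G=(\mathbb Z_3^n)^k$, and write $F_l=F(z(\xi_l))$ for the $l$-th block. Put $q^S=\mathbf 1+v^S$ for $|S|\le K$, choosing $v^\emptyset=0$. For $|S|>K$, put $q^S=\mathbf 1_{[k]\setminus S}$. Define
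$$\omega_S=\prod_{l\in S}(1-F_l)\prod_{l\notin S}F_l,\qquad p_j=\sum_{S\not\ni j}q_j^S\prod_{l\in S}(1-F_l)\prod_{l\notin S\cup\{j\}}F_l.$$
The function $p_j$ does not depend on block $j$. Since $q_j^S=0$ for $j\in S$, we have $F_jp_j=\sum_S\omega_Sq_j^S$.

The products in $p_j$ sum to $1$, and their absolute values sum to at most $(1+2\eta)^k\le1.1$. Using $|q^S_j-1|\le\frac12$ and $q^\emptyset_j=1$, we get
$$|p_j-1|\le\min\Big\{0.55,\ \sum_{l\ne j}|1-F_l|\Big\}.$$
Therefore
$$\nu_j=p_j\cdot\big(E^{\otimes(j-1)}\otimes O\otimes E^{\otimes(k-j)}\big)$$
is a nonnegative measure, of mass $m_j=1+O(k\zeta)$.

**Step 3: the mixtures have small bias.** In $\sum_j\theta_{ij}\nu_j$, replace each factor $O$ by $FE$. Since $p_j$ does not depend on block $j$, (5) shows that each Fourier coefficient changes by at most $12ne^{-n/8}$. With respect to $E^{\otimes k}$, the resulting measure has density
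$$\sum_S\omega_S(\theta q^S)_i=1+\sum_{|S|>K}\omega_S\big((\theta q^S)_i-1\big),$$
because $\theta q^S=\mathbf 1$ for $|S|\le K$. The last sum has $L^1(E^{\otimes k})$ norm at most
$$2\sum_{a>K}(k\zeta)^a\le e^{-0.9n}.$$
By (5), $E^{\otimes k}$ itself has bias at most $2e^{-n/4}$.

Let $m_*=\max_jm_j$. Using tags $0,\dots,k$, set
$$\mu_j=\delta_0\otimes\nu_j/m_*+(1-m_j/m_*)\,\delta_j\otimes U.$$
These are distributions, and (H2) holds with $\beta=e^{-n/10}$.

**Step 4: separability.** Let $r=|A|$, so that $2sR\le r\le4sR$, and put
$$g(z)=\frac{2^r}{r!}\prod_{a\in A}(z-a).$$
Then $g=0$ on $A$. At an even integer, the $i$-th smallest distance to $A$ is at least $i/2$, so $|g|\ge1$. Moreover, both $\max_{[0,n]}g^2$ and $\dim V_{2r}$ are at most
$$(2en/r)^{2r}\le s^{16sR}\le d^{0.4}.$$
Take $f_{0,j}=1-2g(z(\xi_j))^2$, and take constants $\pm1$ on the other tags. With $V$ the sum of the spaces $V_{2r}$ of the $k$ blocks, (H1) holds.

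For $Q=e^{n/20}=d^{\Omega(s/\log s)}$, Lemma 3.1 bounds the accuracy by $1/k+O(k\zeta)+e^{-n/20}\le2/k$. ∎

## C Proof of Lemma 3.4

We may assume $K\le k$. Suppose first that $\phi$ takes values in a unit ball, and that for each $|T|\le K$ there is $v_T$ with $\|v_T\|\le1$ and
$$\langle v_T,\phi(x)\rangle\le-\beta\ \text{ if }y\in T,\qquad\langle v_T,\phi(x)\rangle\ge\beta\ \text{ if }y\notin T.\tag{6}$$
Set $\lambda=\varepsilon\beta/(12B(k+1)^K)$.

**The estimates are available.** Each coordinate of $M_{e,T}$ has the form $\frac1k\sum_j\mathbb E_{P_j}a_j(x)$, with $a(x)\in\mathcal R$ and $\|a(x)\|\le B'$. Write $a(x)=\theta^\top b(x)$ with $\|b(x)\|\le BB'$. The coordinate then equals $\frac1k\sum_i\mathbb E_{\bar P_i}b_i(x)$, which takes $m$ queries. The function $g$ is evaluated by replaying the updates.

**Termination.** Let $H=\mathbb 1\{T^e=T\}\langle v,\phi\rangle u^e$ be the update direction, so $\|H\|\le B'$. Since $\langle u^e,g\rangle=0$,
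$$\mathbb E\langle e_y-g,H\rangle=\langle v,M_{e,T}\rangle\ge\lambda.$$
Projection onto $\Delta_k$ does not increase the distance to $e_y$. Each update therefore lowers $\mathbb E\|e_y-g\|^2$ by at least $\lambda^2/B'^2$. This quantity is initially at most $1$, so there are at most $B'^2/\lambda^2$ updates.

**Accuracy.** Since $|r_j-\langle r,g\rangle|\le1$, we always have $|T^e(x)|\le K$. At termination all $\|M_{e,T}\|\le3\lambda$, so (6) gives
$$\beta\,\mathbb E|u^e_y|\le\sum_T\langle v_T,M_{e,T}\rangle\le3\lambda(k+1)^K.$$
As $u_y^1-u_y^0=r_y-\langle r,g\rangle$, we obtain $\mathbb E|r_y-\langle r,g\rangle|\le\varepsilon/(2B)$. A mistake requires $|r_y-\langle r,g\rangle|\ge1/(2B)$, so the error is at most $\varepsilon$.

**Separable instances.** Take $\phi(x)=((x,1)/\sqrt2)^{\otimes K}$. The polynomial $\prod_{j\in T}(-\langle w_j,x\rangle)$ is negative exactly when $y\in T$. This gives (6) with $\beta=(\gamma/\sqrt2)^K$.

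**Weakly separable instances.** We use the rational approximation of the sign function, as in Beigel et al. (1995) and Klivans & Servedio (2008). Put
$$N(t)=\prod_{i=0}^{I}(t+2^{-i})^{2a},\qquad I=\lceil\log_2(2/\gamma)\rceil,\quad a=\lceil\log_9(4k)\rceil.$$
For $t\in[\gamma/2,1]$, some $2^{-i}$ lies in $[t/2,t]$. Hence $0\le N(-t)\le N(t)/(4k)$. With $N_{jl}=N(\langle w_j-w_l,x\rangle/2)$, define
$$\Gamma=\prod_{j<l}(N_{jl}+N_{lj}),\qquad p_j=\Gamma\prod_{l\ne j}\frac{N_{jl}}{N_{jl}+N_{lj}}.$$
The $p_j$ are polynomials of degree $O(\Delta)$ and coefficient norm $2^{O(\Delta)}$. They satisfy $p_y\ge\frac34\Gamma$, and $0\le p_j\le\Gamma/(4k)$ for $j\ne y$. Also $\Gamma\ge N(0)^{\binom k2}\ge(\gamma/2)^{O(\Delta)}$.

So $\sum_{j\notin T}p_j-\sum_{j\in T}p_j$ gives (6) with $\beta=(\gamma/2)^{O(\Delta)}$, for a tensor feature map of degree $O(\Delta)$.

In both cases $\phi$ has $(d+1)^{O(\Delta)}$ coordinates, and the claimed bounds follow. ∎

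## D Proofs for Designed and Random Priors

### D.1 Proof of Theorem 4.1

For (a), apply Theorem 3.2 with $D=\lfloor k/(400m)\rfloor\ge400$.

For (b), split the classes into $\lfloor m/2\rfloor$ blocks with sizes between $2$ and $4k/m$. Give each block two sets supported on it. One has uniform priors, and the other has priors proportional to $1,2,3,\dots$. If $m$ is odd, repeat a row and ignore the copy.

Consider two blocks with $b\le8k/m$ classes in total. Their four rows span both $\mathbf 1$ and $(1,\dots,b)/b$, and have singular values at least $1/\mathrm{poly}(b)$. Taking $u\equiv0$, this submatrix has order $(b,\mathrm{poly}(b))$.

Apply Lemma 3.4 with error $\varepsilon/k^2$ to every pair of blocks, or to the single block if there is only one. Output the class, if there is one, that is returned by all runs involving its block. Such a class is unique, because any two blocks share a run. Each class has error at most $\varepsilon/k$ in each of at most $k$ runs, so its final error is at most $\varepsilon$. ∎

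### D.2 Proof of Theorem 4.2(a)

Write $c=k-m$. It suffices to find $u^1,\dots,u^k\in\ker\theta$ with
$$u_j^j=1,\qquad|u_l^j|\le\mu=O(\kappa^{-1/2})\quad(l\ne j).\tag{7}$$
Indeed, for $|S|\le1/(4\mu)$, diagonal dominance gives a combination of $(u^j)_{j\in S}$ that equals $-1$ on $S$ and has coefficients at most $4/3$ in absolute value. Its other entries are at most $1/3$ in absolute value. So $\theta$ is $K$-flexible for some $K=\Theta(\sqrt\kappa)$ with $K\le\sqrt\kappa$, and Theorem 3.3 applies.

We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). *If $a$ has independent, centered, unit-variance, $O(1)$-subgaussian entries, then with probability at least $1-2e^{-t}$,*
$$|a^\top Ha-\operatorname{tr}H|=O(\sqrt t\,\|H\|_F+t\|H\|).$$
We take $t=O(\log k)$ large enough for union bounds over all indices.

**Isotropic matrices.** The kernel is a uniformly random $c$-dimensional subspace of $\mathbf 1^\perp$. We may therefore write
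$$\ker\theta=\{(\langle\tilde\sigma_j,v\rangle)_j:v\in\mathbb R^c\},\qquad\tilde\sigma_j=\sigma_j-\bar\sigma,\tag{8}$$
where $\sigma_1,\dots,\sigma_k$ are independent $N(0,I_c)$ vectors with average $\bar\sigma$.

With high probability, $\langle\sigma_j,\sigma_l\rangle=c\,\delta_{jl}+O(\sqrt{c\log k})$ for all $j,l$. Averaging these bounds shows that they also hold for the $\tilde\sigma_j$. Then $u_l^j=\langle\tilde\sigma_l,\tilde\sigma_j\rangle/\|\tilde\sigma_j\|^2$ satisfies (7).

**Uniform matrices.** Let $A$ be the matrix of entries before row normalization, centered and scaled to unit variance. Then $\ker\theta\supseteq\ker A\cap\mathbf 1^\perp$. Adding independent rows only shrinks this space, so we may assume $c\le k/2$, at the price of a constant factor in $c$. Let $\Pi$ be the orthogonal projector onto $\ker A$.

Fix $j\ne l$. Let $B$ consist of columns $j,l$ of $A$, let $A'$ consist of the other columns, and put $H=(A'A'^\top)^{-1}$.

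Rudelson & Vershynin (2009) show that an $N\times m$ matrix with such i.i.d. entries, $N\ge m$, has smallest singular value at most $\epsilon(\sqrt N-\sqrt{m-1})$ with probability at most $(C\epsilon)^{N-m+1}+e^{-N/C}$. Hence $\|H\|=O(k/c^2)$.

Next, $1/H_{ii}$ is the squared distance from row $i$ of $A'$ to the span of the other rows, which has codimension $c-1$. By Hanson–Wright it is at most $2c$. Thus $\operatorname{tr}H\ge k/(4c)=\Omega(c\|H\|)$.

Since $\|H\|_F^2\le\|H\|\operatorname{tr}H$ and $B$ is independent of $H$, Hanson–Wright now gives
$$B^\top HB=(\operatorname{tr}H)\big(I_2+O(\kappa^{-1/2})\big).$$
By the Woodbury identity, the $\{j,l\}$ block of $\Pi$ is $(I_2+B^\top HB)^{-1}$. So, with high probability, all pairs satisfy
$$|\Pi_{jl}|=O(\kappa^{-1/2})\,\Pi_{jj},\qquad\Pi_{ll}\le2\Pi_{jj}.$$

The law of $A$ is invariant under sign changes of its columns, so we may treat $\mathbf 1$ as an independent random sign vector. The Hoeffding and Hanson–Wright inequalities give $|(\Pi\mathbf 1)_j|=O(\sqrt{\Pi_{jj}\log k})$ and $\mathbf 1^\top\Pi\mathbf 1\ge c/2$. The projector onto $\ker A\cap\mathbf 1^\perp$ is
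$$\Pi'=\Pi-\frac{\Pi\mathbf 1\mathbf 1^\top\Pi}{\mathbf 1^\top\Pi\mathbf 1},$$
and its entries differ from those of $\Pi$ by $O(\Pi_{jj}/\kappa)$. Hence $u^j=\Pi'e_j/\Pi'_{jj}$ satisfies (7). ∎

### D.3 Proof of Theorem 4.2(b)

By Lemma 3.4, it suffices to show that $\theta$ has order $(K,\mathrm{poly}(k))$ with $K=\lceil C(1+\kappa)\rceil$.

The inner product of $\xi_i$ with a fixed unit vector in $\mathbf 1^\perp$ has density $O(\sqrt k)$. So, with high probability, each $\xi_i$ is at distance at least $k^{-3}$ from the span of the others, and the entries of $\xi_2$ are pairwise at least $k^{-3}$ apart. This gives conditions 1 and 2, with $r$ the second row of $\theta$.

It remains to check condition 3. If $c=k-m=0$, take $u=\mathbf 1-e_j/g_j$, where $g_j$ is a largest entry of $g$. Otherwise use the representation (8).

Partition $[k]$ into $N$ sets of size $K$ or $K+1$, so that $N=\Omega(k^{0.9})$. For each part $S$, put
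$$\varrho^2=4/|S|,\qquad x_S=\frac2{|S|}\sum_{j\in S}\sigma_j\sim N(0,\varrho^2I).$$
For $j\notin S$, let $M_{Sj}$ be the density of $N(x_S,(1-\varrho^2)I)$ relative to $N(0,I)$, evaluated at $\sigma_j$. This is the Mehler kernel, and Gaussian integration gives
$$\mathbb E[M_{Sj}\mid\sigma_j]=1,\qquad\mathbb E[M_{Sj}\,(1,\sigma_j)\mid x_S]=(1,x_S),$$
$$\mathbb EM_{Sj}^8=\big[(1-\varrho^2)^7(1-49\varrho^2)\big]^{-c/2}\le e^{O(c/K)}\le k^{0.01}.$$

For $n$ conditionally independent and conditionally centered random vectors, $\mathbb E\|\sum Y_i\|^4\le3n^2\max_i\mathbb E\|Y_i\|^4$. Apply this given $\sigma_j$, and then given $x_S$, and use Markov's inequality. For all $j$ and all $S$ we obtain
$$\frac1N\sum_{S\not\ni j}M_{Sj}\le1.1,\qquad\Big\|\frac1k\sum_{j\notin S}\big(M_{Sj}(1,\sigma_j)-(1,x_S)\big)\Big\|\le k^{-0.15}.\tag{9}$$
The total failure probability is $O(k^{1.01}N^{-2}+k^{1.61}c^2k^{-2})=o(1)$. Standard Gaussian bounds also give, with high probability,
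$$\max_j\|\sigma_j\|=O(k^{0.05}),\qquad\|\bar\sigma\|\le k^{-0.4},\qquad\Sigma:=\frac1k\sum_j\tilde\sigma_j\tilde\sigma_j^\top\succeq\tfrac12I.$$

Define $a^S_j=M_{Sj}$ for $j\notin S$, and $a_j^S=-2k/|S|$ for $j\in S$. The second part of (9) gives $\|\frac1k\sum_la_l^S\tilde\sigma_l\|=O(k^{-0.15})$. The projection of $a^S$ onto $\ker\theta$ therefore has entries
$$\tilde\sigma_j^\top\Sigma^{-1}\Big(\frac1k\sum_la_l^S\tilde\sigma_l\Big)=O(k^{-0.1}).$$
So the projection $\tilde a^S$ of $a^S$ onto $\mathcal R$ satisfies $\|\tilde a^S-a^S\|_\infty\le0.1$.

The first part of (9) gives, for every $j$,
$$\frac1N\sum_Sa_j^S\le1.1-\frac{2K}{K+1}\le-0.8.$$
Hence every $g\in\Delta_k$ has a part $S$ with $\langle\tilde a^S,g\rangle\le-0.7$, while $\tilde a_j^S\ge-0.1$ for $j\notin S$. The vector
$$u(g)=2\big(\tilde a^S-\langle\tilde a^S,g\rangle\mathbf 1\big)$$
lies in $\mathcal R$, is orthogonal to $g$, has entries $O(k)$, and is at least $1$ outside $S$. Thus $\theta$ has order $(K+1,\mathrm{poly}(k))$, which gives the claimed exponent $O(1+\kappa)$. ∎
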